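\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\I}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\wG}{\widehat G}
\newcommand{\wt}{\widehat t}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Logarithmic Quantile Estimation for Symmetric Statistics:\\ Exact Scope and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every weak limit theorem for symmetric statistics of i.i.d.\ observations has an almost sure version under logarithmic averaging, with no further assumption. For independent observations whose laws vary in a class $\cP$, the same holds if and only if the likelihood ratios in $\cP$ pass an integral test. Tests based on logarithmic quantile estimation are asymptotically valid for all such statistics if and only if the R\'enyi divergences of each order are bounded on $\cP$. We also determine the accuracy of these tests. For i.i.d.\ data the worst-case level error has the exact order $\ln\ln N/\ln N$. For the Kruskal--Wallis statistic of $c$ possibly dependent samples we compute the leading term, of order $1/\ln N$, of the smoothed level error.
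\end{abstract}

\section{Almost sure limit theorems and quantile estimation}\label{sec:1}

An almost sure limit theorem recovers the limit law of a statistic from a single sequence of observations. If $T_n=T_n(X_1,\dots,X_n)$ converges in distribution to $G$, such a theorem asserts that
\begin{equation}\label{eq:G}
\wG_N(t)=\frac1{C_N}\sum_{n=1}^N\frac1n\,\I(T_n\le t),\qquad C_N=\sum_{n=1}^N\frac1n\sim\ln N,
\end{equation}
converges to $G$ almost surely. The quantiles of $\wG_N$ can then serve as critical values for $T_N$. This is logarithmic quantile estimation (LQE). It was proposed in \cite{THA,FRI} and developed for rank statistics by Denker and Tabacu \cite{DT}. The case made for it in \cite{DT} has three parts: nothing has to be known about $G$, the observations need not be identically distributed, and in simulations the method competes with the bootstrap and with classical approximations. However, an almost sure limit theorem has to be established for each new statistic, and the evidence on the accuracy of the tests is numerical. In this paper we determine when the method is valid and how accurate it is, for the class of all statistics that are symmetric in the observations.

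We first recall the earlier work. The almost sure central limit theorem for sums goes back to \cite{BRO,SCH,LAC}. It was extended to non-identically distributed summands in \cite{BED} and to U-statistics in \cite{HOL}, and \cite{HOR} studied which weights can replace $1/n$. Two general tools are available. The criterion of \cite{IL} requires a second moment estimate for the logarithmic averages themselves. The universal theorem of Berkes and Cs\'aki \cite{BER} requires that, for $k$ much smaller than $n$, the statistic $T_n$ be close to a function of $X_{k+1},\dots,X_n$, at a specified rate. This has to be checked case by case, and it can fail for symmetric statistics: the fractional part of a sum of uniform variables is independent of $X_2,\dots,X_n$. Subsampling \cite{PR} is consistent for i.i.d.\ data under weak convergence alone, but it uses many subsamples of a size that has to be chosen.

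Our main result, Theorem \ref{theo:main}, needs nothing from the statistics except symmetry and weak convergence. Its condition concerns only the class from which the laws of the observations are taken, and it is necessary as well as sufficient. The condition is void for i.i.d.\ data. It holds for normal laws with a common variance and bounded means, and it fails for two normal laws with different variances. Theorem \ref{theo:level} gives a finite sample bound for the level error of the LQE test, together with a corresponding lower bound. Theorem \ref{theo:KW} shows that an error of logarithmic order is present already for the Kruskal--Wallis statistic considered in \cite{DT}. Rank statistics whose regression constants depend on the index of the subject are not symmetric and are not treated here.

The proofs build on the following known ideas. For i.i.d.\ variables, a symmetric function of $n$ of them has correlation at most $\sqrt{k/n}$ with any function of $k$ of them; see \cite{DKS,GP}, and \cite{CC} for randomly chosen subsamples of independent variables. We need such a bound for the first $k$ of $n$ non-identically distributed variables, and obtain it with the ``clone'' construction used in differential privacy \cite{FMT}. We turn it into an exponential inequality by the operator method of \cite{LP}. The upper bound for the level error uses the stability of quantiles under deletion of a block of terms, as \cite{BP} do for conformal prediction from stationary $\beta$-mixing series. Neither stationarity nor $\beta$-mixing is assumed here.

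The paper is organized as follows. Section \ref{sec:2} contains the model and the almost sure limit theorem, and Section \ref{sec:3} treats the level error. In Section \ref{sec:4} we apply the results to the dependent $c$-sample problem. The auxiliary lemmas are proved in Section \ref{sec:5}.

\section{Almost sure limit theorem for symmetric statistics}\label{sec:2}

Let $\cP$ be a class of probability measures on a standard Borel space. A \emph{model over $\cP$} consists of
\begin{itemize}
\item independent observations $X_1,X_2,\dots$ with laws $P_i\in\cP$,
\item real statistics $T_n=T_n(X_1,\dots,X_n)$, each a measurable symmetric function of its $n$ arguments,
\item a continuous distribution function $G$.
\end{itemize}
No relation between the functions $T_n$ for different $n$ is assumed, and each $X_i$ may be a vector with dependent coordinates. We write $\|\cdot\|$ for the supremum norm and $K$ for positive absolute constants. Put
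\[
d_n=\sup_t|\PP(T_n\le t)-G(t)|.
\]
The model is called \emph{convergent} if $d_n\to0$, that is, if $T_n$ converges in distribution to $G$. With $\wG_N$ as in (\ref{eq:G}) define
\begin{equation}\label{eq:quant}
\wt_\alpha=\sup\{t:\wG_N(t)\le\alpha\},\qquad p_N=\wG_N(T_N-).
\end{equation}
Then $T_N\le\wt_\alpha$ if and only if $p_N\le\alpha$. The LQE test of nominal level $\alpha$ rejects when $T_N>\wt_{1-\alpha}$.

We measure the heterogeneity of $\cP$ by the nondecreasing function
\begin{equation}\label{eq:psi}
\psi(x)=\inf\{r\ge0:\ P(A)\le e^rQ(A)+e^{-x}\text{ for all }P,Q\in\cP\text{ and all }A\},\qquad x>0.
\end{equation}
The infimum is attained when it is finite. We use the conventions $\inf\emptyset=\infty$, $x/\infty=0$ and $x/0=\infty$.

\begin{theorem}\label{theo:main}
Assume that $\cP$ contains a law which is not a point mass.

\noindent{\rm(a)} $\|\wG_N-G\|\to0$ almost surely in every convergent model over $\cP$ if and only if
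\begin{equation}\label{eq:test}
\int_1^\infty\exp\Big(-\frac{\varepsilon x}{\psi(x)}\Big)\frac{dx}x<\infty\qquad\text{for every }\varepsilon>0.
\end{equation}
{\rm(b)} The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $\|\wG_N-G\|\to0$ in probability in every convergent model over $\cP$.
\item[\rm(ii)] $\PP(T_N\le\wt_\alpha)\to\alpha$ for all $0<\alpha<1$ in every convergent model over $\cP$.
\item[\rm(iii)] $\psi(x)=o(x)$ as $x\to\infty$.
\item[\rm(iv)] The laws in $\cP$ are mutually absolutely continuous, and for every $p>1$
\[
\sup_{P,Q\in\cP}\int\Big(\frac{dP}{dQ}\Big)^pdQ<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ex}
Condition (\ref{eq:test}) holds if $\psi(x)=o(x/\ln\ln x)$. For mutually absolutely continuous laws, $\psi(x)\le r$ as soon as $P(dP/dQ>e^r)\le e^{-x}$ for all $P,Q\in\cP$. This gives the following examples.

1) For a single law, $\psi=0$. For random vectors with given continuous marginals and copula densities between two positive constants, $\psi$ is bounded.

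2) For normal laws with a common variance and bounded means, $\psi(x)=O(\sqrt x)$. For Poisson laws with means in a compact subset of $(0,\infty)$, $\psi(x)=O(x/\ln x)$. In both cases (\ref{eq:test}) holds.

3) Two normal laws with different variances violate (iv), and so do two different exponential laws. Hence the LQE test fails for some assignment of the two laws to the observations. The proof shows that it fails for a normalized count with a standard normal limit.

4) Let $\cP$ consist of the standard exponential law and the law on $(0,\infty)$ with density proportional to $\exp(-y+y/\ln\ln(y+20))$. Considering the sets $(2x,\infty)$ and $(x/2,\infty)$ gives $\psi(x)\asymp x/\ln\ln x$. So convergence in probability holds in every convergent model, while almost sure convergence does not.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Sufficiency in} (a). Fix $t$. Since $d_n\to0$ we have $E\wG_N(t)\to G(t)$. By Lemma \ref{lem:exp},
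\begin{equation}\label{eq:conc}
\PP\Big(|\wG_N(t)-E\wG_N(t)|>\varepsilon+\frac2{N^2}\Big)\le2\exp\Big(-\frac{\varepsilon^2\ln N}{120(1+\psi(3\ln N))}\Big)+\frac2{N^2}.
\end{equation}
Let $0<\eta<1$, $N_i=\lceil\exp((1+\eta)^i)\rceil$ and $y_i=3\ln N_i$. For large $i$ and $y_i\le x\le y_{i+1}$ we have $x/\psi(x)\le2y_i/\psi(y_i)$. Hence (\ref{eq:test}) implies $\sum_i\exp(-\varepsilon y_i/\psi(y_i))<\infty$ for every $\varepsilon>0$. As $1+\psi\le2\max(1,\psi)$, the right side of (\ref{eq:conc}) is summable along $N_i$, and $\wG_{N_i}(t)\to G(t)$ a.s. The sequence $C_N\wG_N(t)$ is nondecreasing and $C_{N_{i+1}}/C_{N_i}\to1+\eta$. Letting $\eta\to0$ gives $\wG_N(t)\to G(t)$ a.s. Since $G$ is continuous, convergence at all rational $t$ implies uniform convergence.

\emph{Assembling counterexamples.} Fix $P_0\in\cP$ and a set $A_0$ with $0<P_0(A_0)\le\frac12$. Given parameters $x,r,n_0,M$, Lemma \ref{lem:block} provides laws for a block of indices $(e^x,n_M]$. It also provides statistics $T_n$ for $n$ in certain subintervals of the block, called plateaus. We use blocks with $n_M\le e^{6x}$ and with parameters $x_j$ satisfying $x_{j+1}\ge10x_j$, so the blocks are disjoint. All other indices get the law $P_0$. For $n$ outside the plateaus let $T_n$ be the sum $\sum_{i\le n}\I(X_i\in A_0)$, standardized to mean $0$ and variance $1$. The variance of this sum tends to infinity. By the Berry--Esseen theorem and Lemma \ref{lem:block}, we obtain a convergent model whose limit is the standard normal distribution function $\Phi$.

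\emph{Necessity in} (a). Suppose that the integral (\ref{eq:test}) diverges for $\varepsilon_0$. Put
\[
x_j=10^j,\qquad r_j=\min\{\psi(x_j)/2,\ x_j\},\qquad\delta=\min\{\varepsilon_0/40,\ 1/2\}.
\]
On $[x_{j-1},x_j]$ we have $x/\psi(x)\ge x_j/(10\psi(x_j))$. Therefore
\begin{equation}\label{eq:div}
\sum_j\exp(-2\delta x_j/r_j)=\infty
\end{equation}
(this is obvious if $r_j=x_j$ infinitely often). The terms with $r_j<60\ln x_j$ are summable, and we discard these $j$. For each remaining large $j$ take a block with $x=x_j$, $r=r_j$, $n_0=\lceil e^{4x}\rceil$ and $M=\lceil\delta x/r\rceil$. Then $M=o(x)$ and
\begin{equation}\label{eq:length}
\delta x/7\le\ln(n_M/n_0)\le x/4 .
\end{equation}
Let $\mathcal E_j$ be the event that the variables $Z_1,\dots,Z_M$ of this block all exceed $1$. These events are independent. Since $1-\Phi(1)>e^{-2}$, we have $\PP(\mathcal E_j)\ge e^{-2M}$ for large $j$. By (\ref{eq:div}), almost surely infinitely many $\mathcal E_j$ occur. On $\mathcal E_j$,
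\begin{equation}\label{eq:few}
\sum_{n_0<n\le n_M}\frac1n\I(T_n\le0)\le M\ln2+\sum_{l=1}^M\sum_{n\in\Pi_l}\frac1n\I(|T_n-Z_l|>1).
\end{equation}
By (\ref{eq:block}) the double sum has expectation at most $x/\lambda\le2x_j^{-9}$, so it tends to $0$ a.s. Thus, almost surely, the left side of (\ref{eq:few}) is $o(x_j)$ along an infinite sequence of $j$. But $\wG_N(0)\to\frac12$ would make it equal to $\frac12\ln(n_M/n_0)+o(x_j)$, in contradiction to (\ref{eq:length}). So convergence fails with probability one.

\emph{Proof of} (b). By (\ref{eq:conc}), (iii) implies (i). Since $|p_N-G(T_N)|\le\|\wG_N-G\|$ and $G(T_N)$ is asymptotically uniform, (i) implies (ii). Suppose that (iii) fails. As $\psi$ is monotone, there are $0<\delta<1$ and integers $N_j$ such that $x_j=\frac15\ln N_j$ satisfies $\psi(x_j)>\delta x_j$ and $x_{j+1}\ge10x_j$. Assemble the blocks of Lemma \ref{lem:block}(b) with $r_j=\delta x_j$. In the resulting convergent model $\PP(p_{N_j}\le\delta/80)\to0$, so (ii) fails.

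It remains to compare (iii) and (iv). If the supremum in (iv) equals $m_p$, then $P(dP/dQ>e^r)\le m_pe^{-(p-1)r}$. Hence $\psi(x)\le(x+\ln m_p)/(p-1)$, and (iv) implies (iii). Conversely, under (iii) the function $\psi$ is finite, so $Q(A)=0$ implies $P(A)=0$. The set $A=\{dP/dQ>2e^{\psi(x)}\}$ satisfies $P(A)\le P(A)/2+e^{-x}$. So for every $\varepsilon>0$ and all large $x$ we have $P(dP/dQ>2e^{\varepsilon x})\le2e^{-x}$, uniformly in $P$ and $Q$. This gives (iv).
\end{proof}

For identically distributed observations the theorem extends to general state spaces and weights.

\begin{corollary}\label{cor:iid}
Let $X_1,X_2,\dots$ be i.i.d., and let $T_n$ be symmetric statistics with values in a Polish space which converge in distribution to a law $\mu$. Let $v_n\ge0$ satisfy
\begin{equation}\label{eq:kolm}
V_N=\sum_{n\le N}v_n\to\infty,\qquad Nv_N=o\big(V_N/\ln\ln V_N\big).
\end{equation}
Then almost surely $V_N^{-1}\sum_{n\le N}v_n\delta_{T_n}\to\mu$ weakly. In particular this holds for $v_n=1/n$.
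\end{corollary}

\begin{proof}
It suffices to treat the averages of $f(T_n)$ for one continuous $f$ with values in $[0,1]$, because countably many such functions determine weak convergence. Apply Lemma \ref{lem:exp} with $w_n=v_n/V_N$. By (\ref{eq:kolm}), $\max_{n\le N}nw_n=o(1/\ln\ln V_N)$. Let $N_i$ be the first $N$ with $V_N\ge(1+\eta)^i$. Then $V_{N_i}\sim(1+\eta)^i$, and the probability of a deviation $\varepsilon$ from the mean at $N_i$ is eventually below $i^{-2}$. Conclude by monotonicity as above.
\end{proof}

\begin{remark}
For partial sums, conditions of the type (\ref{eq:kolm}) were studied in \cite{HOR}. In the corollary, $o$ cannot be replaced by $O$. Suppose that $Nv_N\sim cV_N/\ln\ln V_N$ with $c>0$. Attach independent fair signs to i.i.d.\ continuous variables, and let $T_n$ be the sign attached to the smallest of the first $n$. The events that no new minimum occurs in $(N_i,N_{i+1}]$ are independent, with probabilities $N_i/N_{i+1}=i^{-\ln(1+\eta)/c+o(1)}$. For small $\eta$ infinitely many of them occur, so the weighted averages of $T_n$ do not tend to $0$.
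\end{remark}

\begin{remark}
For logarithmic weights Corollary \ref{cor:iid} has a short proof, which also applies to random graphs and matrices. Let $(X_{ij})$ be an array whose law is invariant under relabelling of the indices and whose disjoint diagonal blocks are independent. Let $T_n$ be a relabelling invariant function of the $n\times n$ corner. The covariance of $f(T_n)$ and $f(T_k)$ does not change when $f(T_k)$ is replaced by the average of its copies on $\lfloor n/k\rfloor$ disjoint diagonal blocks. Its absolute value is therefore at most $\lfloor n/k\rfloor^{-1/2}$. The logarithmic average of $f(T_n)$ then has variance $O(1/\ln N)$, and the Borel--Cantelli lemma applies along $N_i=\lceil\exp(i^2)\rceil$.
\end{remark}

\section{Level accuracy of logarithmic quantile estimation}\label{sec:3}

The level of the LQE test is affected by the distance between the laws of the $T_n$ and $G$. We collect this effect in
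\[
D_N=d_N+\bar d_N,\qquad\bar d_N=\frac1{C_N}\sum_{n=1}^N\frac{d_n}n .
\]
Any polynomial rate for $d_n$ gives $D_N=O(1/\ln N)$. The quantity of interest is
\[
e_N=\sup_{0<\alpha<1}|\PP(T_N\le\wt_\alpha)-\alpha| .
\]
Inequality (\ref{eq:conc}) suggests the order $(\ln N)^{-1/2}$ for i.i.d.\ data. The true order is smaller.

\begin{theorem}\label{theo:level}
{\rm(a)} For every model over $\cP$ and every $N\ge2$,
\[
e_N\le D_N+K\,\frac{\psi(3\ln N)+\ln C_N}{C_N}.
\]
{\rm(b)} If $\cP$ contains a law without atoms, then for every large $N$ there is a model over $\cP$ with $D_N\le K/C_N$ and
\[
e_N\ge\frac1K\min\Big\{1,\ \frac{\psi(\frac15\ln N)+\ln C_N}{C_N}\Big\}.
\]
{\rm(c)} Let the observations be i.i.d.\ with a law without atoms, and fix $0<\alpha<1$. For every large $N$ there are symmetric statistics $T_1,T_2,\dots$, all with the same continuous distribution, such that
\[
\PP(T_N\le\wt_\alpha)=\alpha+\frac{1-\alpha}8\cdot\frac{\ln\ln N}{\ln N}+O\Big(\frac1{\ln N}\Big).
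\]
\end{theorem}

\begin{remark}
Among i.i.d.\ models with $D_N=O(1/\ln N)$, the worst-case level error thus has the exact order $\ln\ln N/\ln N$ at every fixed nominal level. The statistics in (b) and (c) depend on $N$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:level}]
(a) We may assume that $\psi(3\ln N)<\infty$. By Lemma \ref{lem:couple}, at the cost of an error $6N^{-2}$, we may also assume that $P_i\le\kappa P_j$ for all $i,j$, where $\kappa=2e^{2\psi(3\ln N)}$. Define $\wt_\beta\in[-\infty,\infty]$ by (\ref{eq:quant}) for all real $\beta$, and put
\[
\Gamma(\beta)=EG(\wt_\beta),\qquad\Lambda=\kappa C_N^4,\qquad h=(1+2\ln\Lambda)/C_N .
\]
Fix $m\le N$. Delete from (\ref{eq:G}) the terms with $m/\Lambda<n<m\Lambda$, without renormalizing, and define $t^\circ_\beta$ from the remaining sum as in (\ref{eq:quant}). The deleted weight is at most $h$, so
\begin{equation}\label{eq:sandwich}
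\wt_{\beta-h}\le t^\circ_{\beta-h}\le\wt_\beta\le t^\circ_\beta\le\wt_{\beta+h}.
\end{equation}
The variable $t^\circ_\beta$ is invariant under permutations of the $X_i$ with $\lfloor m/\Lambda\rfloor<i\le\lceil m\Lambda\rceil$. Lemma \ref{lem:dec} therefore applies to $\Psi(t)=\I(t\le t^\circ_\beta)$ and to $\Psi(t)=\I(t<t^\circ_{\beta-h})$, with $3\sqrt\rho\le6/C_N$. Together with (\ref{eq:sandwich}) it gives
\begin{equation}\label{eq:each}
\Gamma(\beta-h)-d_m-\frac6{C_N}\le\PP(T_m<\wt_\beta)\le\PP(T_m\le\wt_\beta)\le\Gamma(\beta+h)+d_m+\frac6{C_N}.
\end{equation}
Average over $m$ with the weights $1/(mC_N)$. The two middle terms become $E\wG_N(\wt_\beta-)$ and $E\wG_N(\wt_\beta)$. For $0\le\beta\le1$ the number $\beta$ lies between them. Using also $0\le\Gamma\le1$, we obtain
\begin{equation}\label{eq:bias}
|\Gamma(\beta)-\beta|\le h+\bar d_N+6/C_N\qquad(-h\le\beta\le1+h).
\end{equation}
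Inserting this into (\ref{eq:each}) with $m=N$ yields $e_N\le D_N+2h+12/C_N$, which proves (a).

Part (c) is Lemma \ref{lem:record}.

(b) Let $x=\frac15\ln N$ and $r=\min\{\psi(x)/2,x\}$. If $r<60\ln x$, the claim follows from (c) with $\alpha=\frac12$. Otherwise assemble a model as in Section \ref{sec:2} from the single block of Lemma \ref{lem:block}(b), with $P_0$ atomless and $P_0(A_0)=\frac12$. Then $d_n\le2x^{-2}$ on the plateau and $d_n\le K\min(n,e^x)^{-1/2}$ elsewhere. Hence $D_N\le K/C_N$, while $e_N\ge r/(80x)-x^{-2}$.
\end{proof}

In the simulations of \cite{DT} the quantile is averaged over several orderings of the data. The next corollary covers such averages.

\begin{corollary}\label{cor:perm}
Consider an i.i.d.\ model with $D_N=O(1/\ln N)$. Let $G(t_\alpha)=\alpha\in(0,1)$, and let $G$ be twice continuously differentiable near $t_\alpha$ with $G'(t_\alpha)>0$. Fix $B\ge1$. Let $\bar t_\alpha$ be the average of the quantiles $\wt_\alpha$ computed from $B$ orderings of $X_1,\dots,X_N$, chosen independently of the data. Then
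\[
\PP(T_N\le\bar t_\alpha)=\alpha+O(\ln\ln N/\ln N).
\]
\end{corollary}

\begin{proof}
Condition on the orderings, and delete in each of them the terms with $n>N/C_N^4$. Their weight is at most $h=(1+4\ln C_N)/C_N$. What remains depends on at most $BN/C_N^4$ observations. As in (\ref{eq:each}), Lemma \ref{lem:dec} gives
\[
EG(\bar t_{\alpha-h})-O(1/C_N)\le\PP(T_N\le\bar t_\alpha)\le EG(\bar t_{\alpha+h})+O(1/C_N).
\]
Uniformly in the real numbers $t_1,\dots,t_B$,
\[
G\Big(\frac1B\sum_bt_b\Big)=\frac1B\sum_bG(t_b)+O\Big(\sum_b(G(t_b)-\alpha)^2\Big).
\]
This follows from Taylor's formula if all $G(t_b)$ are close to $\alpha$, and is trivial otherwise. Since $|G(\wt_\beta)-\beta|\le\|\wG_N-G\|$, the expected remainder is $O(\ln C_N/C_N)$ by (\ref{eq:sup}). Now apply (\ref{eq:bias}) to each ordering.
\end{proof}

\section{Example: the dependent $c$-sample problem}\label{sec:4}

Let $X_i=(X_{i1},\dots,X_{ic})$ be i.i.d.\ vectors. Under the null hypothesis their coordinates have a common continuous distribution function $F$. The dependence between the coordinates is arbitrary, except that they are not all equal a.s. Let $R_l$ be the sum of the midranks of $X_{1l},\dots,X_{nl}$ among all $nc$ values. The Kruskal--Wallis statistic
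\[
T_n=\frac{12}{n^2c(nc+1)}\sum_{l=1}^c\Big(R_l-\frac{n(nc+1)}2\Big)^2
\]
is symmetric in $X_1,\dots,X_n$. The centred rank sum equals $\frac12\sum_{i,k,j}\operatorname{sign}(X_{il}-X_{kj})$, a V-statistic with bounded kernel. By Hoeffding's projection it differs from $nc\sum_i\xi_l(X_i)$ by $O(n)$ in $L^2$, where $\xi_l(x)=F(x_l)-c^{-1}\sum_jF(x_j)$. So $\sqrt{T_n/12}$ differs from $|n^{-1/2}\sum_i\xi(X_i)|$ by $O(n^{-1/2})$ in $L^2$.

Let $Z$ be a centred normal vector with the covariance matrix of $\xi(X_1)$. This matrix is not zero, so $|Z|$ has a bounded density. For bounded i.i.d.\ vectors, the error of the normal approximation on convex sets is $O(n^{-1/2})$, see \cite{BEN}. With $g(z)=12|z|^2$ and $G$ the distribution function of $g(Z)$, Chebyshev's inequality now gives
\begin{equation}\label{eq:lin}
T_n-g\Big(n^{-1/2}\sum_{i\le n}\xi(X_i)\Big)\to0\ \text{ in probability},\qquad d_n=O(n^{-\gamma}),
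\end{equation}
with $\gamma=1/3$. Theorem \ref{theo:main} recovers the almost sure limit theorem of \cite{DT} in this case, and Theorem \ref{theo:level} adds $e_N=O(\ln\ln N/\ln N)$.

We now compute the leading term of the error, after smoothing over the nominal level. We allow initial terms to be dropped and several orderings to be used. Let $1\le\nu=\nu(N)\le\sqrt N$ and $H=\sum_{n=\nu}^N1/n$. Take $B$ independent uniformly random orderings of the vectors $X_1,\dots,X_N$, and let $T_n^b$ be computed from the first $n$ vectors in the $b$-th ordering. The pooled version of $p_N$ is
\[
p_{N,B}=\frac1{BH}\sum_{b=1}^B\sum_{n=\nu}^N\frac1n\,\I(T_n^b<T_N).
\]
Let $Z'$ be an independent copy of $Z$, and put $Z_s=e^{-s/2}Z+(1-e^{-s})^{1/2}Z'$ and $U_s=G(g(Z_s))$. For $0<u<1$ define
\begin{align*}
c_s(u)&=\PP(U_0\le u,\,U_s\le u)-u^2,\qquad\sigma^2(u)=2\int_0^\infty c_s(u)\,ds,\\
\beta_N(u)&=\sum_{n=\nu}^N\frac{\PP(G(T_n)\le u)-u}n .
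\end{align*}
Expansion in Hermite polynomials shows that $0<c_s(u)\le e^{-s/2}$, so $\sigma^2$ is positive and bounded. The functions $\beta_N$ are uniformly bounded, and they tend to $0$ uniformly if $\nu\to\infty$.

\begin{theorem}\label{theo:KW}
Consider the Kruskal--Wallis statistic, or any i.i.d.\ model satisfying (\ref{eq:lin}) with a centred square integrable vector $\xi(X_1)$, a continuous $g$ and some $\gamma>0$. For fixed $B$ and $\varphi\in C^3[0,1]$,
\[
E\varphi(p_{N,B})=\int_0^1\varphi\,du+\frac1H\Big(\int_0^1\varphi'\beta_N\,du+\frac{2-B}{4B}\int_0^1\varphi''\sigma^2du\Big)+o\Big(\frac1{\ln N}\Big).
\]
In particular, if $\nu\to\infty$ and $B\ne2$, then
\[
\liminf_{N\to\infty}\ \ln N\sup_{0<\alpha<1}|\PP(p_{N,B}\le\alpha)-\alpha|>0 .
\]
\end{theorem}

\begin{proof}
Put $V=G(T_N)$ and $\Delta=B^{-1}\sum_b\Delta_b$, where
\[
\Delta_b(t)=\frac1H\sum_{n=\nu}^N\frac1n\big(\I(T^b_n<t)-G(t)\big).
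\]
Then $p_{N,B}=V+\Delta(T_N)$. By (\ref{eq:sup}), $E\|\Delta\|^3=O((\ln H/H)^{3/2})$. Also $E\varphi(V)=\int\varphi\,du+O(d_N)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
E\varphi(p_{N,B})=\int_0^1\varphi\,du+E\varphi'(V)\Delta(T_N)+\tfrac12E\varphi''(V)\Delta(T_N)^2+o(1/H).
\end{equation}
The functions $\varphi'\circ G$ and $\varphi''\circ G$ are differences of bounded nonnegative nondecreasing functions. Products of nonnegative nondecreasing functions are nondecreasing. So Lemma \ref{lem:dec} applies by linearity in the two steps below.

\emph{The linear term.} All orderings contribute equally. Define $\varepsilon_{n,N}$ by
\[
E\varphi'(V)\big(\I(T_n<T_N)-V\big)=\int_0^1\varphi'(u)\big(\PP(G(T_n)\le u)-u\big)du+\varepsilon_{n,N}.
\]
Lemma \ref{lem:dec} gives $\varepsilon_{n,N}=O(d_N+(n/N)^{1/4})$. If $n/N\to e^{-s}$ with $s>0$, then $(T_n,T_N)$ converges in distribution to $(g(Z),g(Z_s))$. The pair $(U_0,U_s)$ is exchangeable. Its law is absolutely continuous with respect to the product of its uniform marginals, so $U_0\ne U_s$ a.s. Therefore $\varepsilon_{n,N}$ tends to
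\[
E\varphi'(U_s)\big(\I(U_0<U_s)-U_s\big)=\tfrac12E\varphi'(\max(U_0,U_s))-\int_0^1u\varphi'(u)\,du=-\tfrac12\int_0^1\varphi''c_s\,du .
\]
By dominated convergence in the variable $s=\ln(N/n)$,
\begin{equation}\label{eq:first}
H\,E\varphi'(V)\Delta(T_N)=\int_0^1\varphi'\beta_N\,du-\frac14\int_0^1\varphi''\sigma^2du+o(1).
\end{equation}

\emph{The quadratic term.} Let $\Delta^\circ_b$ and $\Delta^\circ$ be obtained by deleting the terms with $n>N/H^8$. Then $\|\Delta-\Delta^\circ\|=O(\ln H/H)$, so the quadratic term changes by $O((\ln H/H)^{3/2})$. Given the orderings, $\Delta^\circ$ depends on at most $BN/H^8$ observations. Lemma \ref{lem:dec} yields
\[
E\varphi''(V)\Delta^\circ(T_N)^2=\int\varphi''(G(t))\,E\Delta^\circ(t)^2\,dG(t)+O(d_N+H^{-2}).
\]
Here $E\Delta^\circ(t)=O(1/H)$. Given the data, the $\Delta_b^\circ(t)$ are independent, and their conditional mean is the projection of $\Delta_1^\circ(t)$ on the symmetric functions of the data. By Lemma \ref{lem:corr} their pairwise covariances are $O(H^{-8})$.

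For $k<n$, the covariance of $\I(T_k<t)$ and $\I(T_n<t)$ is at most $\sqrt{2k/n}$ in absolute value. It tends to $c_s(G(t))$ if $n\to\infty$ and $k/n\to e^{-s}$. Its sum over $\nu\le k<n$ with weights $1/k$ is thus bounded, and tends to $\sigma^2(G(t))/2$ as $n/\nu\to\infty$. It follows that $H\Var\Delta_1^\circ(t)\to\sigma^2(G(t))$ boundedly, and
\begin{equation}\label{eq:second}
H\,E\varphi''(V)\Delta(T_N)^2\to\frac1B\int_0^1\varphi''\sigma^2du .
\end{equation}
Relations (\ref{eq:taylor})--(\ref{eq:second}) prove the expansion. For the last claim take $\varphi(u)=u^2$.
\end{proof}

\begin{remark}
Let $\nu\to\infty$. To first order, $p_{N,1}$ is more dispersed than a uniform variable, and $p_{N,B}$ is less dispersed for $B\ge3$. For $B=2$ the leading term vanishes. Heuristically, two orderings form a two-sided path with $T_N$ in its interior, as in the serial test of \cite{BC}. The test in \cite{DT}, with $20$ permutations, was found to be conservative. This agrees with the sign found here, but the comparison is only indicative, because quantiles are averaged there instead of being pooled.

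For independent samples the classical $\chi^2$ approximation has level error at most $d_N$, which decays polynomially. Asymptotically it is therefore far more accurate than pooled LQE with $\nu\to\infty$ and $B\ne2$.
\end{remark}

\section{Auxiliary results on symmetric statistics}\label{sec:5}

This section contains the lemmas used above. Their proofs do not depend on the earlier theorems. In the first two lemmas the $X_i$ are independent and, for some $\kappa\ge1$, their laws satisfy
\begin{equation}\label{eq:kappa}
P_i\le\kappa P_j\qquad\text{for all }i,j .
\end{equation}

\begin{lemma}\label{lem:corr}
Assume (\ref{eq:kappa}) and let $1\le k\le n$. If $f=f(X_1,\dots,X_n)$ is symmetric and $g=g(X_1,\dots,X_k)$ is arbitrary, both square integrable, then
\[
\Cov(f,g)^2\le\frac{2\kappa k}n\Var f\,\Var g .
\]
\end{lemma}

\begin{proof}
We may assume that $k\le n/2$ and $Ef=Eg=0$. For $j>k$ the measure $P_j-(\kappa k)^{-1}\sum_{i\le k}P_i$ is nonnegative. So $X_{k+1},\dots,X_n$ can be generated as follows, independently of $X_1,\dots,X_k$. Choose independent labels $\ell_j\in\{0,1,\dots,k\}$ with $\PP(\ell_j=i)=1/(\kappa k)$ for $i\ge1$. Draw $X_j$ from $P_{\ell_j}$ if $\ell_j\ge1$, and from the normalized remainder otherwise.

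Put $I_i=\{i\}\cup\{j:\ell_j=i\}$. Given the labels, the observations are independent, and those indexed by $I_i$ have law $P_i$. Let $\bar g$ be the average of $g(X_{j_1},\dots,X_{j_k})$ over $(j_1,\dots,j_k)\in I_1\times\dots\times I_k$. Exchanging $X_i$ and $X_{j_i}$ for all $i$ preserves $f$ and the conditional law. Hence $Efg=Ef\bar g$.

Let $g=\sum_Jg_J$ be the Hoeffding decomposition, where $J$ runs over the nonempty subsets of $\{1,\dots,k\}$. Copies of the $g_J$ evaluated at different index sets are conditionally orthogonal, so
\[
E\bar g^2=\sum_JEg_J^2\cdot E\prod_{i\in J}\frac1{|I_i|}\le Eg^2\cdot E\frac1{|I_1|}.
\]
The variable $|I_1|-1$ is binomial with parameters $n-k$ and $1/(\kappa k)$. Thus $E|I_1|^{-1}\le\kappa k/(n-k+1)\le2\kappa k/n$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:dec}
Assume (\ref{eq:kappa}) and let $0\le k<m\le n$. Let $\Psi:\mathbb R\to[0,1]$ be a jointly measurable random function, either always nonincreasing or always nondecreasing. Suppose that $\Psi$ is determined by finitely many $X_i$ and is invariant under permutations of $X_{k+1},\dots,X_n$. Then
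\[
\Big|E\Psi(T_m)-E\int\Psi\,dG\Big|\le d_m+3\sqrt\rho,\qquad\rho=\sqrt{2\kappa k/m}+\sqrt{2\kappa m/n}.
\]
If $\Psi$ depends only on $k$ of the variables $X_1,\dots,X_m$, the second term of $\rho$ can be omitted.
\end{lemma}

\begin{proof}
Let $f=\I(T_m\le t)$, and let $z$ be a $[0,1]$-valued function of the observations with the stated invariance. Put $f_1=E(f\mid X_1,\dots,X_k)$. Since $\Var f_1=\Cov(f,f_1)$, Lemma \ref{lem:corr} gives $\Var f_1\le2\kappa k/m$. Now fix all observations except $X_{k+1},\dots,X_n$. Then $z$ is symmetric in these $n-k$ variables, and $f-f_1$ is a centred function of $m-k$ of them. As $(m-k)/(n-k)\le m/n$, Lemma \ref{lem:corr} gives $|E(f-f_1)z|\le\sqrt{2\kappa m/n}$. Altogether $|\Cov(f,z)|\le\rho$.

We may assume that $\rho\le1$ and that $\Psi$ is nonincreasing. Let $L=\lceil\rho^{-1/2}\rceil$ and choose $-\infty=t_0<\dots<t_L=\infty$ with $G(t_j)=j/L$. Put $\Psi(t_0)=1$, $\Psi(t_L)=0$ and $z_j=\Psi(t_{j-1})-\Psi(t_j)$. The $z_j$ are nonnegative with sum $1$, and
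\[
\sum_jz_j\I(t\le t_{j-1})\le\Psi(t)\le\sum_jz_j\I(t\le t_j).
\]
The $G$-integrals of these two step functions differ by $1/L$. For each of them, the expected value at $T_m$ differs from the expected $G$-integral by at most $d_m+L\rho$. Finally $1/L+L\rho\le3\sqrt\rho$. For the last claim relabel the variables and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $P_i\in\cP$, $N\ge2$ and $r=\psi(3\ln N)<\infty$. The $X_i$ can be coupled with independent $X_i'$ whose laws satisfy (\ref{eq:kappa}) with $\kappa=2e^{2r}$, in such a way that
\[
\PP(X_i\ne X_i'\text{ for some }i\le N)\le2N^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\delta=N^{-3}$, and let $q_i$ be densities of the $P_i$ with respect to a common measure. By (\ref{eq:psi}),
\[
\int(q_i-e^rq_1)^+\le\delta,\qquad\int(e^{-r}q_1-q_i)^+\le\delta .
\]
Let $\tilde q_i$ be the pointwise median of $e^{-r}q_1$, $q_i$ and $e^rq_1$. Then $\int|\tilde q_i-q_i|\le2\delta$ and $|\int\tilde q_i-1|\le\delta$. The normalized $\tilde q_i$ defines a law $P_i'$ within total variation distance $2\delta$ of $P_i$. Moreover $P_i'\le e^{2r}\frac{1+\delta}{1-\delta}P_j'\le2e^{2r}P_j'$. Use independent maximal couplings.
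\end{proof}

\begin{lemma}\label{lem:exp}
Let $P_i\in\cP$ and $N\ge2$. For $n\le N$ let $f_n$ be a symmetric function of $X_1,\dots,X_n$ with values in $[0,1]$. Let $w_1,\dots,w_N\ge0$ have sum $1$, and put $a=\max_nnw_n$. Then for $\varepsilon>0$
\[
\PP\Big(\Big|\sum_{n\le N}w_n(f_n-Ef_n)\Big|>\varepsilon+\frac2{N^2}\Big)\le2\exp\Big(-\frac{\varepsilon^2}{120\,a(1+\psi(3\ln N))}\Big)+\frac2{N^2}.
\]
For i.i.d.\ observations one can take $\psi=0$ and omit both terms $2/N^2$. In that case, if $a\le\frac12$,
\begin{equation}\label{eq:sup}
E\sup_t\Big|\sum_nw_n\I(T_n\le t)-G(t)\Big|^3\le K\Big(\sqrt{a\ln(1/a)}+\sum_nw_nd_n\Big)^3 .
\end{equation}
\end{lemma}

\begin{proof}
First assume (\ref{eq:kappa}) and put $Y_n=f_n-Ef_n$. We claim that if $n_{j+1}\ge32\kappa n_j$ for all $j$, then for all real $\theta_j$
\begin{equation}\label{eq:lac}
E\exp\Big(\sum_{j=1}^m\theta_jY_{n_j}\Big)\le\exp\Big(3\sum_{j=1}^m\theta_j^2\Big).
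\end{equation}
Let $\mathcal H_j$ be the $L^2$ space of symmetric functions of $X_1,\dots,X_{n_j}$. Let $\mathsf L_j:\mathcal H_{j+1}\to\mathcal H_j$ be the conditional expectation given these variables, and let $\mathsf M_j$ be multiplication by $e^{\theta_jY_{n_j}}$ on $\mathcal H_j$. The left side of (\ref{eq:lac}) equals $\langle1,\mathsf M_1\mathsf L_1\mathsf M_2\cdots\mathsf L_{m-1}\mathsf M_m1\rangle$.

The operator $\mathsf L_j$ preserves constants and means. By Lemma \ref{lem:corr} it has norm at most $\frac14$ on centred functions. So, with $\mathsf Ru=Eu+\frac12(u-Eu)$, we can write $\mathsf L_j=\mathsf R\mathsf L_j'\mathsf R$ with a contraction $\mathsf L_j'$. As $\mathsf R1=1$, it suffices to show that the positive self-adjoint operator $\mathsf R\mathsf M_j\mathsf R$ has norm at most $e^{3\theta_j^2}$.

Write $\theta=\theta_j$ and $Y=Y_{n_j}$. For $|\theta|\ge\frac13$ the bound $e^{|\theta|}$ is enough. Let $|\theta|<\frac13$ and $u=b+v$, where $b$ is constant, $Ev=0$ and $b^2+\|v\|_2^2=1$. Then
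\begin{align*}
\langle u,\mathsf R\mathsf M_j\mathsf Ru\rangle&=b^2Ee^{\theta Y}+b\,E(e^{\theta Y}-1)v+\tfrac14Ee^{\theta Y}v^2\\
&\le b^2(1+\theta^2)+2|\theta b|\,\|v\|_2+\tfrac12\|v\|_2^2\le b^2(1+3\theta^2)+\|v\|_2^2\le e^{3\theta^2}.
\end{align*}
This proves (\ref{eq:lac}).

Next we pass to logarithmic time. On $[\ln n,\ln(n+1))$ put $Y(t)=Y_n$ and $w(t)=w_n/\ln(1+1/n)$, and let $w=0$ beyond $\ln(N+1)$. Then $w\le2a$ and $\int w=1$. With $\tau=\ln(64\kappa)$,
\[
S:=\sum_nw_nY_n=\int_0^\tau S_s\,ds,\qquad S_s=\sum_{j\ge0}w(s+j\tau)Y(s+j\tau).
\]
The indices $\lfloor e^{s+j\tau}\rfloor$ satisfy the gap condition of (\ref{eq:lac}). Hence $Ee^{\theta S_s}\le e^{3\theta^2\omega_s^2}$, where $\omega_s^2=\sum_jw(s+j\tau)^2$. Jensen's inequality for the probability density proportional to $\omega_s$, followed by the Cauchy--Schwarz inequality, gives
\[
Ee^{\theta S}\le\exp\Big(3\theta^2\Big(\int_0^\tau\omega_s\,ds\Big)^2\Big)\le\exp\Big(3\theta^2\tau\int w^2\Big)\le e^{6\theta^2a\tau}.
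\]
Thus $\PP(|S|>\varepsilon)\le2\exp(-\varepsilon^2/(24a\tau))$. For i.i.d.\ observations $\tau=\ln64<5$. In general apply Lemma \ref{lem:couple}, which gives $\tau\le5(1+\psi(3\ln N))$ and changes probabilities and means by at most $2N^{-2}$.

For (\ref{eq:sup}) use a union bound over points $t_j$ with $G(t_j)=j/\lceil1/a\rceil$, and monotonicity between these points.
\end{proof}

The next lemma constructs statistics that are almost normal but stay almost constant over long stretches of logarithmic time.

\begin{lemma}\label{lem:block}
Let $P_0\in\cP$ and $0<P_0(A_0)\le\frac12$. Let $x$ be sufficiently large, depending only on $P_0(A_0)$. Suppose that $60\ln x\le r\le x$ and $r<\psi(x)$. For integers $n_0\ge e^{4x}$ and $M\ge1$ put
\[
\lambda=\lfloor e^{r/6}\rfloor,\qquad n_l=n_0\lambda^l,\qquad\Pi_l=(2n_{l-1},n_l]\qquad(1\le l\le M),
\]
and call the $\Pi_l$ plateaus.

\noindent{\rm(a)} Laws from $\cP$ can be assigned to the indices in $(e^x,n_M]$ so that the following holds, whatever the laws of the earlier observations. There are independent variables $Z_1,\dots,Z_M$, determined by the $X_i$ with $n_0<i\le n_M$, and symmetric statistics $T_n$, $n\in\Pi_l$, such that for all $t$
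\begin{equation}\label{eq:block}
|\PP(Z_l\le t)-\Phi(t)|\le e^{-x},\qquad E(T_n-Z_l)^2\le\frac4\lambda,\qquad|\PP(T_n\le t)-\Phi(t)|\le x^{-2}.
\end{equation}
{\rm(b)} Let $x=\frac15\ln N$, $M=1$ and $n_0=\lceil N/\lambda\rceil$, so that $N\in\Pi_1$. Replace $T_N$ by $T_N+\lambda^{-1/4}$. Then the distribution function of $T_N$ is within $2x^{-2}$ of $\Phi$, and for any choice of the $T_n$ with $n\le2n_0$,
\[
\PP\big(p_N\le r/(80x)\big)\le x^{-2}.
\]
\end{lemma}

\begin{proof}
(a) We first find $P,Q\in\cP$ and a set $A$ with
\begin{equation}\label{eq:var}
v:=P(A)P(A^c)\ge e^{-2x},\qquad Q(A)Q(A^c)\le e^{-r/3}v .
\end{equation}
Since $r<\psi(x)$, there are $P,Q,A$ with $P(A)>e^rQ(A)+e^{-x}$. If $P(A^c)\ge e^{-r/2}$, they satisfy (\ref{eq:var}). Otherwise both $P(A^c)$ and $Q(A)$ are below $e^{-r/2}$. One of the sets $A_0\cap A$ and $A_0\setminus A$ has $P_0$-measure between $P_0(A_0)/2$ and $\frac12$. Accordingly, one of the triples $(P_0,Q,A_0\cap A)$ and $(P_0,P,A_0\setminus A)$ satisfies (\ref{eq:var}) for large $x$.

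Assign $P$ to the indices in the runs $(n_{l-1},2n_{l-1}]$, $1\le l\le M$, and $Q$ to all other indices in $(e^x,n_M]$. With $\eta_i=\I(X_i\in A)-P_i(A)$ put
\[
Z_l=\frac1{\sqrt{n_{l-1}v}}\sum_{n_{l-1}<i\le2n_{l-1}}\eta_i,\qquad T_n=\frac1{\sqrt{n_{l-1}v}}\sum_{i\le n}\eta_i\quad(n\in\Pi_l).
\]
The statistic $T_n$ is an affine function of the number of observations in $A$, so it is symmetric. As $n_0v\ge e^{2x}$, the Berry--Esseen theorem gives the first bound in (\ref{eq:block}).

The difference $T_n-Z_l$ comes from the indices up to $e^x$, the indices with law $Q$, and the earlier runs. Hence
\[
E(T_n-Z_l)^2\le\frac{e^x+n_le^{-r/3}v+2n_{l-1}v/\lambda}{n_{l-1}v}\le e^{-x}+\lambda e^{-r/3}+\frac2\lambda\le\frac4\lambda .
\]
Therefore $|\PP(T_n\le t)-\Phi(t)|\le e^{-x}+4\lambda^{-1/2}+\lambda^{-1/4}$. This is at most $x^{-2}$, because $\lambda\ge x^{10}/2$.

(b) The first claim follows from $\lambda^{-1/4}\le x^{-2}$. The indices $2n_0<n<N$ carry a weight $w\ge\ln(\lambda/3)/(5x+1)\ge r/(40x)$ in $\wG_N$. For each of them, Chebyshev's inequality and (\ref{eq:block}) give $\PP(T_n\ge T_N)\le16\lambda^{-1/2}$ for the shifted $T_N$. If $p_N\le w/2$, then those of these indices with $T_n\ge T_N$ carry weight at least $w/2$. By Markov's inequality this has probability at most $32\lambda^{-1/2}\le x^{-2}$.
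\end{proof}

The last lemma uses the fact that an unusually small minimum persists for an unusually long time. We place this rare event next to the $\alpha$-quantile.

\begin{lemma}\label{lem:record}
Let the $X_i$ be i.i.d.\ with a law without atoms, let $0<\alpha<1$, and write $H=C_N$. For large $N$ there are symmetric statistics $T_n$ with a common continuous distribution such that
\[
\PP(p_N\le\alpha)=\alpha+\frac{(1-\alpha)\ln H}{8H}+O\Big(\frac1H\Big).
\]
\end{lemma}

\begin{proof}
The implied constants depend only on $\alpha$. A measurable map turns each $X_i$ into independent variables $\chi_i,V_{i1},V_{i2},\dots$, where $\chi_i$ is standard exponential and the $V_{in}$ are uniform on $(0,1)$. Let $i(n)$ be the index of the smallest of $\chi_1,\dots,\chi_n$, and put $W_n=n\chi_{i(n)}$ and $U_n=V_{i(n),n}$. Each $W_n$ is standard exponential. The $U_n$ are i.i.d.\ uniform and independent of the $\chi_i$. For $k\le n$ a direct computation gives
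\begin{equation}\label{eq:cov}
\Cov\big(\I(W_k\le x),\I(W_n\le y)\big)=e^{-x-y}\big(e^{\min(x,\,yk/n)}-1\big).
\end{equation}
Let $\delta=H^{-1/8}$, and define $a<b$ by $1-e^{-a}=2\delta$ and $1-e^{-b}=\alpha+\delta$. Put
\[
T_n=Y_n+U_n,\qquad Y_n=\begin{cases}0,&a<W_n\le b,\\1,&W_n\le a,\\2,&W_n>b,\end{cases}
\]
and $T_n=0$ on the null set where $i(n)$ is not unique. These statistics are symmetric and have a common continuous distribution. Write $J_n=\I(W_n\le a)$, $I_n=\I(W_n\le b)$ and
\[
A=\sum_{n\le N}\frac{J_n}n,\qquad\mu=EA=2\delta H,\qquad Z=\sum_{n\le N}\frac{I_n-J_n/2}n-\alpha H .
\]
Then $EZ=0$. By Lemma \ref{lem:exp}, $Z$ and $A-\mu$ have $L^4$ norms $O(\sqrt H)$. By the same lemma, the event $\Omega_0=\{|A-\mu|\le\mu/2,\ |Z|\le\mu/8\}$ fails with probability at most $4\exp(-H^{3/4}/K)$, which is negligible below.

\emph{Reduction to a ratio.} The sum of $1/n$ over the $n\le N$ with $Y_n=0$ is $\alpha H+Z-A/2$, and over those with $Y_n\le1$ it is $\alpha H+Z+A/2$. On $\Omega_0$ we have $|Z|\le A/4$. So there $Y_N=0$ implies $p_N\le\alpha$, and $Y_N=2$ implies $p_N>\alpha$. If $Y_N=1$ and $U_N=u$, then
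\[
H(p_N-\alpha)=A(u-u_0)+\zeta,\qquad u_0=\frac12-\frac ZA,\qquad\zeta=\sum_{n\le N}\frac{J_n}n\big(\I(U_n<u)-u\big).
\]
Given the $\chi_i$ and $U_N$, we have $E\zeta^2\le1$. Hence the events $\{p_N\le\alpha\}$ and $\{U_N\le u_0\}$ differ with conditional probability at most $\min\{1,A^{-2}(u-u_0)^{-2}\}$. The integral of this bound over $u$ is at most $4/A\le8/\mu$. Since $\PP(Y_N=0)=\alpha-\delta$ and $\PP(Y_N=1)=2\delta$, we get
\[
\PP(p_N\le\alpha)=\alpha-E\big(J_NZ/A;\,\Omega_0\big)+O(1/H).
\]
On $\Omega_0$ we have $1/A=1/\mu-(A-\mu)/\mu^2+O((A-\mu)^2/\mu^3)$. The last term contributes $O(H^{3/2}/\mu^3)=O(H^{-9/8})$. By (\ref{eq:cov}), $EJ_NZ=O\big(\sum_{k\le N}k^{-1}\delta k/N\big)=O(\delta)$, so the first term contributes $O(1/H)$.

For the middle term, delete the summands with $n>N/H^2$ from the centred sums $Z$ and $A-\mu$. Their product changes by $O(\sqrt H\ln H)$ in $L^1$. By Lemma \ref{lem:corr}, the new product has covariance $O(1)$ with $J_N$. As $\sqrt H\ln H/\mu^2=o(1/H)$, we arrive at
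\begin{equation}\label{eq:ratio}
\PP(p_N\le\alpha)=\alpha+\frac{2\delta}{\mu^2}\Cov(A,Z)+O(1/H).
\end{equation}

\emph{The covariance.} By (\ref{eq:cov}), for $k\le n$ both $\Cov(J_k,J_n)$ and $\Cov(I_k,J_n)$ are $O(\delta k/n)$. These terms contribute $O(\delta H)$ to $\Cov(A,Z)$. The remaining terms are
\[
\Cov(J_k,I_n)=(1-\alpha)(1+O(\delta))\min(a,bk/n),\qquad k<n .
\]
For $k\le Na/b$,
\[
\sum_{k<n\le N}\frac1n\min(a,bk/n)=a\ln(b/a)+O(a)=2\delta\ln(1/\delta)+O(\delta).
\]
The indices $k>Na/b$ contribute $O(\delta\ln^2H)$ in total. Therefore
\[
\Cov(A,Z)=2(1-\alpha)\,\delta H\ln(1/\delta)+O(\delta H).
\]
Inserting this into (\ref{eq:ratio}), with $\ln(1/\delta)=\frac18\ln H$, completes the proof.
\end{proof}

\end{document}
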